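# Safe Replacement of Human Decision Makers under Unbounded Distribution Shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when an algorithm can take over from a human decision maker if its input data may shift by any amount and outcomes are never observed after deployment. The shift may depend on the outcome and change over time. Instead of bounding it, we use the decisions that the human continues to make. They define a verifiable ROC curve, the lowest ROC curve among the shifts that these decisions cannot tell apart. We construct one rule that, under every sequence of shifts and at every horizon, makes in expectation at most one more error of each kind than the human. Under any fixed shift for which the human lies below the verifiable curve, it leaves an expected $(1+o(1))\log T/I$ of the first $T$ cases to the human, where $I$ is a minimum Kullback–Leibler divergence. No safe rule improves this constant. If the human lies above the curve, a safe rule can give the algorithm only a bounded expected number of cases. Under a likelihood ratio condition, we obtain the curve for one human in closed form after any shift. In several standard models of judgment, the curve without a shift is the full Neyman–Pearson curve.

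*Keywords:* Human-algorithm comparison, distribution shift, ROC curve, partial identification, sequential decisions.
*JEL Classification:* C12, C14, C44, D81

## 1 Introduction

An algorithm that outperforms a doctor on past cases can fall behind once the hospital changes its records. Outcomes often arrive too late to reveal the failure. This paper determines which doctors can nevertheless be replaced safely, and how many cases must stay with them, when nothing limits the size of the change.

We start from two replacement rules. Feng et al. (2025) replace a doctor when a point on the algorithm's receiver operating characteristic (ROC) curve is likely to beat the doctor in both the false positive rate (FPR) and the true positive rate (TPR). Wang (n.d.) lets the algorithm's data shift within a Wasserstein ball, holds the doctor's error rates fixed, and requires dominance throughout the ball. The radius of the ball, called the budget, must be chosen by the planner. A budget $\varepsilon$ moves the worst-case rates by order $\sqrt\varepsilon$ and gives no protection against larger shifts. In Wang's simulations, average budgets of 0.01 or more replace nobody.

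We put the stability of the doctor to a second use. A doctor whom the shift does not affect can serve as a measuring instrument, because a shift that damages the records tends to change their relation to her decisions. Some shifts leave this relation intact, and we must guard against those. The lowest ROC curve among them is what we call the verifiable curve.

Our main result, Theorem 1, shows that this curve decides who can be replaced. Call a rule safe if its expected numbers of false positives and false negatives never exceed the doctor's by more than a fixed allowance, whatever the sequence of shifts. One safe rule leaves an expected $(1+o(1))\log T/I$ of the first $T$ cases to the doctor under every shift for which she lies below the curve. The constant is optimal under all of these shifts at once. If she lies above the curve, every safe rule leaves her all but a bounded expected number of cases.

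We then compute the curve. For one doctor and a shift that may depend on the outcome, Theorem 2 gives a formula and a single shift that is least favorable at every threshold. If the doctor responds monotonically to the algorithm's score and has some private information, the shifts that she cannot detect can only help the algorithm (Corollary 1). This covers Wang's simulation design. In that design, as long as no shift has occurred, guarding against all shifts excludes no doctor who lies below the nominal curve. Theorem 3 reaches the same conclusion for panels of doctors who need not agree with the algorithm on how to rank patients.

These guarantees use more information than Wang's. The planner observes new records and a few new decisions. She must know how decisions depended on the records in the past, and the shift must not depend on the idiosyncratic part of a decision. Remark 1 shows that some restriction of the last kind is necessary.

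Our identification results relate to the evaluation of a diagnostic test against an imperfect reference. Gart and Buck (1966) and Hui and Walter (1980) assume that the two tests are independent given the outcome, which is implausible for a doctor and an algorithm that examine the same patient. Obradović (2024) and Maia Polo et al. (2024) drop this assumption and obtain sharp Fréchet bounds. With one doctor as the reference, such bounds cannot establish that the algorithm is better than she is. Xu et al. (2021) certify superhuman accuracy under assumptions on how the errors of annotators and classifiers are related. We instead take the dependence from past data and allow any subsequent shift of the records. Measurement error and proxy methods use rank or completeness conditions (Hu and Schennach, 2008; Tsai et al., 2024), which Theorems 1 and 2 do not need.

The sequential problem is related to tests for harmful shifts, which use labels (Podkopaev and Ramdas, 2022) or a predictor of the algorithm's errors that is assumed to remain reliable (Amoukou et al., 2024). Spending an accumulated surplus on a risky action is the idea behind conservative bandits (Wu et al., 2016), where rewards are observed. Evaluating a rule at the worst environment consistent with the signals follows Rustichini (1999). Our lower bound adapts Lai and Robbins (1985). The upper bound combines proportional betting (Kelly, 1956), mixtures of strategies (Cover, 1991), and the duality between bets and information projections (Larsson et al., 2025). It shows that safety against adaptive shifts costs nothing, to first order, beyond the lower bound implied by fixed shifts.

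Section 2 describes the model. Section 3 states the main result and the rule. Section 4 treats one doctor, Section 5 treats panels, and Section 6 concludes. The proofs are in Appendix A.

## 2 The replacement decision without a budget

### 2.1 Setup

A case has a record $Z\in\mathcal X$ in the old format, a label $Y\in\{0,1\}$ with prevalence $p=\mathbb P(Y=1)\in(0,1)$, and a reading $V$ in a finite set $\mathcal V$. The reading contains the decision $D\in\{0,1\}$ of the doctor who may be replaced, with $D=1$ meaning that she refers the patient. It may also contain the decisions of colleagues.

After a shift, the algorithm sees a new record $X\in\mathcal X$ instead of $Z$. A state $S$, which includes $Z$, lists what the shift may depend on. A *shift* is any Markov kernel that generates $X$ from $S$, so that

$$X\perp (Y,V)\mid S. \tag{2.1}$$

The distribution of $(S,Y,V)$ is fixed and known; Remark 2 allows it to be estimated. Let $\mathcal Q$ be the set of distributions of $(X,Y,V)$ generated by shifts, and let $P\in\mathcal Q$ be the distribution with $X=Z$. Subscripts, as in $Q_X$ and $Q_{XV}$, denote marginals.

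The leading choice is $S=(Z,Y)$. It generates every distribution of $(X,Y)$ with prevalence $p$, and hence Wang's sets for all budgets. The doctor's error rates are the same under every $Q\in\mathcal Q$.

We use no distance between records. Since $\mathbb R^d$ is Borel isomorphic to $\{0,1\}^{\mathbb N}$, we may identify a record with a binary code and take $\mathcal X=\{0,1\}^{\mathbb N}$. A *step function* depends on the record through finitely many digits. A *classifier* is a measurable function $f:\mathcal X\to[0,1]$ that gives the probability of referral.

The planner fixes a standard $(\alpha,\beta)$ with $0<\alpha<\beta<1$. It is the doctor's FPR and TPR unless we say otherwise. The gains of a classifier over the standard, in true positives and in avoided false positives, are

$$G_1(f,Q)=\mathbb E_Q[(f(X)-\beta)Y],\qquad G_0(f,Q)=\mathbb E_Q[(\alpha-f(X))(1-Y)]. \tag{2.2}$$

With $q_*=(1-p)\alpha+p\beta$, the referral rate of the standard,

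$$G_0(f,Q)-G_1(f,Q)=q_*-\mathbb E_Qf(X). \tag{2.3}$$

### 2.2 The verifiable ROC curve

Referral rates can be observed without labels, so we index ROC curves by them. Define

$$\Gamma_Q(q)=\max\{\mathbb E_Q[f(X)Y]:\mathbb E_Qf(X)=q\},\qquad q\in[0,1]. \tag{2.4}$$

This concave function is the Neyman–Pearson ROC curve under $Q$ in other coordinates: the point $(q,u)$ has TPR $u/p$ and FPR $(q-u)/(1-p)$. By (2.3), if $\Gamma_Q(q_*)>p\beta$, some classifier beats the standard in both rates.

The planner can learn $Q_{XV}$, but not $Q$. Let $[Q]=\{Q'\in\mathcal Q:Q'_{XV}=Q_{XV}\}$.

**Definition 1** (Verifiable ROC curve). *The verifiable curve at $Q$ is*

$$\underline\Gamma_Q(q)=\inf_{Q'\in[Q]}\Gamma_{Q'}(q). \tag{2.5}$$

*The standard lies below the curve if $p\beta<\underline\Gamma_Q(q_*)$, and above it if $p\beta>\underline\Gamma_Q(q_*)$.*

**Remark 1** (Stable error rates are not enough). Let $V=D$, and suppose that $S$ includes $D$. For any $Q$, drawing $X$ from its $Q$-distribution given $D$ produces a member of $[Q]$ under which every classifier is a garbling of the doctor. The doctor then never lies below the verifiable curve.

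### 2.3 Safe replacement rules

Cases arrive in periods $t=1,2,\dots$. Each period has three stages.

1. The environment chooses $Q_t\in\mathcal Q$. It knows the planner's rule and the entire past.
2. Using her past observations and private randomization, the planner either assigns the case to the doctor ($C_t=1$) or selects a classifier $f_t$ for it ($C_t=0$).
3. The case $(X_t,Y_t,V_t)$ is drawn from $Q_t$, independently of stage 2 given the past. The planner observes $X_t$, and observes $V_t$ only if $C_t=1$. She never observes $Y_t$.

Assignment thus precedes the record, as when cases are allocated at random. The doctor's caseload is $N_T=\sum_{t\le T}C_t$.

**Definition 2** (Safe rule). *For $B>0$, a rule is $B$-safe if, for every strategy of the environment, every $T$ and both $y\in\{0,1\}$,*

$$\mathbb E\sum_{t\le T}(1-C_t)\,G_y(f_t,Q_t)\ge-B. \tag{2.6}$$

Relative to retaining the doctor, a safe rule adds at most $B$ expected false positives and $B$ expected false negatives in total, however long it runs. We write $\mathbb E_Q$ for expectations when $Q_t=Q$ in all periods.

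## 3 Statistical theory

### 3.1 The smallest safe caseload

Consider the shifts that produce the same distribution of records as $Q$ but leave no room to beat the standard,

$$\mathcal N(Q)=\{Q'\in\mathcal Q:Q'_X=Q_X,\ \Gamma_{Q'}(q_*)\le p\beta\}.$$

The information that one reading carries against them is

$$I(Q)=\inf_{Q'\in\mathcal N(Q)}\mathrm{KL}(Q_{XV}\,\|\,Q'_{XV}). \tag{3.1}$$

**Theorem 1** (Who can be replaced, and how fast). *Fix $B>0$.*

*(i) For every $Q\in\mathcal Q$, $I(Q)\le\log|\mathcal V|$, and $I(Q)>0$ if and only if the standard lies below the verifiable curve at $Q$.*

*(ii) There is a $B$-safe rule, depending on neither $Q$ nor $T$, such that for every $Q$ with $I(Q)>0$,*

$$\lim_{T\to\infty}\frac{\mathbb E_QN_T}{\log T}=\frac1{I(Q)}. \tag{3.2}$$

*(iii) Every $B$-safe rule has $\liminf_T\mathbb E_QN_T/\log T\ge1/I(Q)$ for every $Q$, where $1/0=\infty$.*

*(iv) If the standard lies above the verifiable curve at $Q$, every $B$-safe rule satisfies, for all $T$,*

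$$\mathbb E_Q[T-N_T]\le\frac{B}{p\beta-\underline\Gamma_Q(q_*)}.$$

The rule in part (ii) stays safe if the records become worthless just after the doctor has nearly stopped working. It also recovers. If $Q_t=Q$ from some fixed period on, the upper bound in (3.2) holds whatever happened before.

The theorem also controls welfare. Choose any standard that is at least as good as the doctor in both rates and lies below the verifiable curve at $Q$. The rule remains safe relative to the doctor under all shifts. Under $Q$, (2.6) and (3.2) show that its average error rates over $T$ cases meet the standard up to $O(\log T/T)$. Every such improvement on the doctor can therefore be secured, whatever the costs of the two errors.

### 3.2 The rule

The rule is built from observable lower bounds on the two gains.

**Definition 3** (Certificate). *A certificate consists of a number $\omega>0$, a step classifier $f$, and step functions $r(x,v)>-1$, $\psi_0(x)$ and $\psi_1(x)$ such that*

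$$\mathbb E_Q[r(X,V)+\psi_y(X)]\le\omega\,G_y(f,Q)\qquad\text{for all }Q\in\mathcal Q,\ y\in\{0,1\}. \tag{3.3}$$

Write $\gamma_1(a,Y)=(a-\beta)Y$ and $\gamma_0(a,Y)=(\alpha-a)(1-Y)$. A shift can send each state to any record, so (3.3) is equivalent to

$$\Psi_y:=\mathbb E\Big[\max_x\ \mathbb E\big\{r(x,V)+\psi_y(x)-\omega\gamma_y(f(x),Y)\mid S\big\}\Big]\le0,\qquad y=0,1. \tag{3.4}$$

The maximum is over finitely many values, and the condition involves only the distribution of past cases.

For a certificate, put $K=\max\{1,\|r\|_\infty,\|\psi_0\|_\infty,\|\psi_1\|_\infty\}$ and $\kappa=\min\{1,1+\min r\}$. A *strategy* is a certificate with rational values together with an integer $n\ge\max\{4K,\,2K/(\omega\kappa)\}$. Enumerate the strategies by $k=1,2,\dots$. Strategy $k$ has two accounts, $W_{k,0}$ and $W_{k,1}$, each of which starts at

$$B\,2^{-k}(1+\omega_k)^{-1}(1+2K_k)^{-k}.$$

In each period, let $\underline W_k$ be the smaller account. The stake of strategy $k$ is $s_k=\underline W_k$ if $\underline W_k\ge n_k$, and $s_k=\underline W_k/n_k$ otherwise. Put

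$$\rho=\Big(1+\sum_k\omega_ks_k\Big)^{-1}. \tag{3.5}$$

The case goes to the doctor with probability $\rho$, and to the classifier of strategy $k$ with probability $\rho\,\omega_ks_k$. Every account is then updated by

$$W_{k,y}\leftarrow W_{k,y}+s_k\{\rho\,\psi_{k,y}(X_t)+C_t\,r_k(X_t,V_t)\}. \tag{3.6}$$

By (3.3), the accounts cannot grow in expectation by more than the true gains. Since they stay positive, the rule is safe. A good certificate multiplies its accounts by about $e^{I(Q)}$ per reading. The accounts in turn set the number of cases that the algorithm decides between readings, which leads to (3.2).

**Remark 2** (Estimated propensities). Let $\Theta$ be the conditional distribution of $(Y,V)$ given $S$. The integrand in (3.4) is a function of $\Theta$ with $\ell_1$-Lipschitz constant $\|r\|_\infty+\omega$. Suppose that the distribution of $\Theta$ is estimated to within $\delta$ in the corresponding Wasserstein distance of order one. Keep only the candidates whose estimated $\Psi_0$ and $\Psi_1$ are at most $-(\|r\|_\infty+\omega)\delta$. They satisfy (3.4), so the rule remains safe. The certificate in Lemma 2 has $\Psi_y<0$ and is kept when $\delta$ is small. Hence, for each $Q$ and $0<L<I(Q)$, $\limsup_T\mathbb E_QN_T/\log T\le1/L$ once $\delta$ is small enough.

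## 4 The verifiable curve for one doctor

In this section $V=D$ and $S$ includes $Y$. Let $H=\mathbb P(D=1\mid S)$ be the doctor's propensity to refer, and write $p_1=p$ and $p_0=1-p$. For $0\le u\le p_y$, define

$$A_y(u)=\max\big\{\mathbb E[a(S)H\,\mathbb I(Y=y)]:0\le a\le1,\ \mathbb E[a(S)\,\mathbb I(Y=y)]=u\big\}.$$

This is the largest mass of the doctor's referrals that a selection of mass $u$ from class $y$ can contain. It is determined by past cases. Its counterpart after the shift,

$$A_Q(q)=\max\{\mathbb E_Q[f(X)D]:\mathbb E_Qf(X)=q\},$$

is determined by $Q_{XD}$. It is attained by a threshold on $M(X)=Q(D=1\mid X)$, the score that imitates the doctor. Define

$$u_Q(q)=\min\big\{u\in[(q-p_0)_+,\min(q,p_1)]:A_1(u)+A_0(q-u)\ge A_Q(q)\big\}. \tag{4.1}$$

In words, $u_Q(q)$ is the smallest mass of sick patients that can account for the observed agreement with the doctor. Let $\bar u_Q$ be the least concave majorant of $u_Q$.

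**Theorem 2** (Closed form after any shift). *For every $Q\in\mathcal Q$:*

*(i) $\underline\Gamma_Q\ge\bar u_Q$;*

*(ii) if $\mathbb P(Y=1\mid H)$ is nondecreasing in $H$, then $\underline\Gamma_Q=\bar u_Q$, and a single $Q^*\in[Q]$ has $\Gamma_{Q^*}(q)=\bar u_Q(q)$ for all $q$.*

Thresholds on $M$, mixed two at a time, come arbitrarily close to guaranteeing $\bar u_Q$. Part (ii) is thus a Neyman–Pearson lemma without labels, with one least favorable distribution as in Huber and Strassen (1973). Its proof uses ironing (Myerson, 1981). If $H$ depends only on $Y$, then $A_1(u)=\beta u$ and $A_0(u)=\alpha u$, and (4.1) is the correction of Gart and Buck (1966). If $H=D$, we are in the situation of Remark 1.

The inequality behind Theorem 2 has a useful linear form.

**Corollary 1** (Undetectable shifts can only help). *Suppose that $H=k_Y(m(Z))$ for a score $m$ and nondecreasing functions $k_0<k_1$. Let $f$ be a threshold classifier for $m$ at $c$, with any randomization at ties, and let $\theta_y=k_y(c)$. For every $Q\in\mathcal Q$ and every classifier $f'$,*

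$$\mathbb E_Q[f'Y]-\mathbb E_P[fY]\ \ge\ \frac{\mathbb E_Q[f'(D-\theta_0)]-\mathbb E_P[f(D-\theta_0)]}{\theta_1-\theta_0}. \tag{4.2}$$

*In particular, $\underline\Gamma_P$ is at least the ROC curve of $m$. If $\mathbb P(Y=1\mid Z)$ is a nondecreasing function of $m(Z)$, then $\underline\Gamma_P=\Gamma_P$.*

The right side of (4.2) can be estimated without labels. Its denominator measures the doctor's private information: among patients with score $c$, she refers the sick more often than the healthy. A shift can harm the algorithm by moving sick patients below the threshold and healthy patients above it. Both the lower scores and the healthier patients in the referred group then reduce its agreement with the doctor.

**Example 1** (The simulation design of Wang). Let $R=m(Z)+U$, where $m$ is linear and $U\sim N(0,\sigma_u^2)$ is independent of $Z$. Given $(Z,U)$, the label and the decision are independent, with

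$$\mathbb P(Y=1\mid Z,U)=\Lambda(R),\qquad \mathbb P(D=1\mid Z,U)=\Phi\{(\Lambda(R)-c_H)/\sigma_\nu\},$$

where $\Lambda$ and $\Phi$ are the logistic and normal distribution functions. Take $S=(Z,Y)$, which allows Wang's shift $X=Z+(1-2Y)\delta e_1$. Given $S$, the density of $R$ at $z$ is proportional to

$$\exp\{-(z-m(Z))^2/(2\sigma_u^2)+Yz\}/(1+e^z).$$

This family has a strictly increasing likelihood ratio in both $m(Z)$ and $Y$, so Corollary 1 applies and $\underline\Gamma_P=\Gamma_P$. Every doctor below the nominal curve therefore has $I(P)>0$. Wang reports that all the simulated doctors lie below it.

## 5 An extension to panels of doctors

Corollary 1 requires the doctor to use the record only through the algorithm's score. A panel can do without this agreement. Let $V=(D_1,\dots,D_J)$ and $\eta(z)=\mathbb P(Y=1\mid Z=z)$. The three parts of the next result allow the shift to depend on successively more.

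**Theorem 3** (Panels recover the nominal curve).

*(i) Let $S=Z$, and let $h(z)$ be the distribution of $V$ given $Z=z$. Then $\underline\Gamma_P$ is the ROC curve of the score $\mathbb E[Y\mid h(Z)]$.*

*(ii) Let $S=(Z,Y)$, and suppose that the decisions are independent given $S$, with propensities $H_j=h_j(Z,Y)$. Put $H=(H_1,\dots,H_J)$ and $b_j(z)=h_j(z,1)-h_j(z,0)$. Suppose that, almost surely:*

- *(a) at least three of the $b_j(Z)$ are nonzero, and $2\max_j|b_j(Z)|\le\sum_j|b_j(Z)|$;*
- *(b) for some measurable function $\tau$, $\eta(Z)\le\tau(H)$ when $Y=1$ and $\eta(Z)\ge\tau(H)$ when $Y=0$.*

*Then $\underline\Gamma_P=\Gamma_P$.*

*(iii) Let $S=(Z,Y,U)$ and $D_j=\mathbb I\{m_j(Z)+U+\nu_j>0\}$, where the $\nu_j$ are independent standard logistic variables, independent of $S$. If $\eta(Z)$ is a function of the differences $m_j(Z)-m_1(Z)$, then $\underline\Gamma_P=\Gamma_P$.*

Part (i) places no restriction on the doctors. The algorithm can safely use exactly those features of the record to which the panel responds in some way, even if it responds to them wrongly.

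In part (ii), the propensities have no functional form. Condition (a) says that no doctor has more private information than all the others together. Condition (b) holds with $\tau(H)=Y$ whenever $H$ determines $Y$, which is typical with more doctors than features. For example, let $\operatorname{logit}h_j(z,y)=m_j(z)+a_jy$, with $m=(m_1,\dots,m_J)$ locally Lipschitz on $\mathbb R^d$ and $J>d$. The image of $m$ is Lebesgue null. By Fubini's theorem, for almost every $a$, the point $m(Z)+a$ lies outside it almost surely, so $H$ determines $Y$.

After a shift, the decisions need not be independent given $(X,Y)$, so the usual identification arguments for latent class models do not apply. We use instead the balance condition from minimum trace factor analysis (Saunderson et al., 2012) and a fourth-moment argument of the kind behind Pearson's inequality between skewness and kurtosis.

In part (iii), the shift may depend even on the doctors' shared private information $U$, whose joint distribution with $(Z,Y)$ is arbitrary. As in conditional logit (Chamberlain, 1980), the identity of a lone referring doctor does not depend on $U$.

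## 6 Conclusion

A doctor whose decisions are unaffected by a shift provides the evidence needed to replace her. If she lies below the verifiable ROC curve, a logarithmic caseload protects against shifts of any size, and Theorem 1 gives its exact leading constant. If she lies above the curve, she cannot be replaced safely.

The results have limits. Safety is in expectation, and the patient population and the doctors must be stable. For a doctor exactly on the curve, we show only that a logarithmic caseload is insufficient. The constant $1/I(Q)$ can be large, and we do not bound the lower-order terms. Finally, the rule that is optimal for all shifts uses a countable list of certificates. Any finite list is also safe, and choosing a short list with a small caseload is a natural next problem.

## References

Amoukou, S. I., Bewley, T., Mishra, S., Lecue, F., Magazzeni, D., and Veloso, M. (2024). Sequential harmful shift detection without labels. arXiv:2412.12910.

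Chamberlain, G. (1980). Analysis of covariance with qualitative data. *Review of Economic Studies*, 47:225–238.

Cover, T. M. (1991). Universal portfolios. *Mathematical Finance*, 1:1–29.

Dupuis, P. and Ellis, R. S. (1997). *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences*, 39:42–47.

Feng, K., Hong, H., Tang, K., and Wang, J. (2025). Statistical tests for replacing human decision makers with algorithms. *Management Science*, 71:9145–9170.

Gart, J. J. and Buck, A. A. (1966). Comparison of a screening test and a reference test in epidemiologic studies II. *American Journal of Epidemiology*, 83:593–602.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76:195–216.

Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Annals of Statistics*, 1:251–263.

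Hui, S. L. and Walter, S. D. (1980). Estimating the error rates of diagnostic tests. *Biometrics*, 36:167–171.

Kelly, J. L. (1956). A new interpretation of information rate. *Bell System Technical Journal*, 35:917–926.

Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6:4–22.

Larsson, M., Ramdas, A., and Ruf, J. (2025). The numeraire e-variable and reverse information projection. *Annals of Statistics*, 53.

Maia Polo, F., Maity, S., Yurochkin, M., Banerjee, M., and Sun, Y. (2024). Weak supervision performance evaluation via partial identification. In *Advances in Neural Information Processing Systems*. arXiv:2312.04601.

Myerson, R. B. (1981). Optimal auction design. *Mathematics of Operations Research*, 6:58–73.

Obradović, F. (2024). Measuring diagnostic test performance using imperfect reference tests: A partial identification approach. *Journal of Econometrics*. arXiv:2204.00180.

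Podkopaev, A. and Ramdas, A. (2022). Tracking the risk of a deployed model and detecting harmful distribution shifts. In *International Conference on Learning Representations*. arXiv:2110.06177.

Rustichini, A. (1999). Minimizing regret: The general case. *Games and Economic Behavior*, 29:224–243.

Saunderson, J., Chandrasekaran, V., Parrilo, P. A., and Willsky, A. S. (2012). Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM Journal on Matrix Analysis and Applications*, 33:1395–1416.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36:423–439.

Tsai, K., et al. (2024). Proxy methods for domain adaptation. In *International Conference on Artificial Intelligence and Statistics*.

Wang, D. (n.d.). Robust replacement of human decision makers under distribution shift. Manuscript, University of California, Riverside.

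Wu, Y., Shariff, R., Lattimore, T., and Szepesvári, C. (2016). Conservative bandits. In *International Conference on Machine Learning*. arXiv:1602.04282.

Xu, Q., Walder, C., and Xu, C. (2021). Humanly certifying superhuman classifiers. arXiv:2109.07867.

## A Proofs

### A.1 Proofs for Section 3

The space $\mathcal X$ is compact and metrizable. Step functions are continuous, uniformly dense in the continuous functions, and dense in $L^1$ of every distribution on $\mathcal X$.

**Lemma 1** (Basic properties).

*(a) $\mathcal Q$ is convex and weakly compact.*

*(b) If $Q'_X=Q_X$, then $\Gamma_{Q'}(q_*)$ is the supremum of $\mathbb E_{Q'}[fY]$ over step classifiers with $\mathbb E_Qf=q_*$. On this set of $Q'$, it is therefore convex and lower semicontinuous.*

*(c) If $\Gamma_Q(q_*)=p\beta-d$ with $d>0$, every $B$-safe rule has $\mathbb E_Q[T-N_T]\le B/d$.*

*Proof.* (a) With $\Theta$ as in Remark 2, the members of $\mathcal Q$ are exactly the distributions

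$$Q(dx,y,v)=\int\theta(y,v)\,\pi(dx,d\theta),$$

where $\pi$ is a joint distribution of $(X,\Theta)$ with the given marginal for $\Theta$. Indeed, a shift defines such a $\pi$, and disintegrating $\pi$ given $\Theta$ defines a shift. These $\pi$ form a convex, weakly compact set, and the map from $\pi$ to $Q$ is affine and continuous.

(b) Approximate a classifier with mean $q_*$ by step classifiers in $L^1(Q_X)$. Because $0<q_*<1$, mixing each with the constant 0 or 1, with vanishing weight, restores the mean.

(c) Let $\lambda$ be a supergradient of $\Gamma_Q$ at $q_*$. Since $\Gamma_Q(0)=0$, $\Gamma_Q(1)=p$ and $\Gamma_Q(q)\le\min(q,p)$, we have $\lambda\in[0,1]$. For any $f$ with referral rate $q$, (2.3) gives

$$(1-\lambda)G_1(f,Q)+\lambda G_0(f,Q)\le\Gamma_Q(q)-p\beta-\lambda(q-q_*)\le-d.$$

Combine the two inequalities (2.6) with weights $1-\lambda$ and $\lambda$. □

*Proof of Theorem 1(i), (iii) and (iv).* Let $Q^\perp\in\mathcal Q$ draw $X$ from $Q_X$ independently of $S$. Then $\Gamma_{Q^\perp}(q_*)=pq_*<p\beta$, so $Q^\perp\in\mathcal N(Q)$. The divergence $\mathrm{KL}(Q_{XV}\|Q^\perp_{XV})$ is the mutual information of $X$ and $V$, which is at most $\log|\mathcal V|$.

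By Lemma 1, $\mathcal N(Q)$ and $[Q]$ are compact. By lower semicontinuity, the infimum in (3.1) and the infimum in (2.5) at $q_*$ are attained. Hence $I(Q)=0$ if and only if $\mathcal N(Q)$ meets $[Q]$, which holds if and only if $\underline\Gamma_Q(q_*)\le p\beta$. This proves (i).

For (iv), take $Q'\in[Q]$ attaining $\underline\Gamma_Q(q_*)$. The planner's observations have the same distribution under $Q$ and $Q'$, so the bound follows from Lemma 1(c) at $Q'$.

For (iii), let $Q'$ attain $I(Q)$, and put $Q^\epsilon=(1-\epsilon)Q'+\epsilon Q^\perp$ for $0<\epsilon<1$. By convexity,

$$\Gamma_{Q^\epsilon}(q_*)<p\beta,\qquad \mathrm{KL}(Q_{XV}\|Q^\epsilon_{XV})\le I(Q)+\epsilon\log|\mathcal V|.$$

Let $E_T=\{N_T\le T/2\}$. Lemma 1(c) and Markov's inequality give $\mathbb P_{Q^\epsilon}(E_T)=O(1/T)$. It suffices to consider subsequences along which $\mathbb E_QN_T=O(\log T)$, and along them $\mathbb P_Q(E_T)\to1$.

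The records have the same distribution under $Q$ and $Q^\epsilon$. By the chain rule, the divergence between the two distributions of the planner's history is therefore $\mathbb E_QN_T\cdot\mathrm{KL}(Q_{XV}\|Q^\epsilon_{XV})$. The data processing inequality for $E_T$ gives

$$\{I(Q)+\epsilon\log|\mathcal V|\}\,\mathbb E_QN_T\ge\mathbb P_Q(E_T)\log\frac1{\mathbb P_{Q^\epsilon}(E_T)}-\log2\ge(1-o(1))\log T.$$

Letting $\epsilon\downarrow0$ proves (iii). □

**Lemma 2** (Nearly optimal certificates). *If $0<L<I(Q)$, there is a certificate with rational values such that $\Psi_y<0$ and $\mathbb E_Q\psi_y>0$ for $y=0,1$, and $\mathbb E_Q\log(1+r)>L$.*

*Proof.* Let $\mathcal A$ be the convex set of tuples $(e,\omega,\varphi,\psi)$ in which $\omega\ge0$ and $e(x,v)$, $\varphi(x)$, $\psi(x)$ are step functions with

$$e>0,\qquad 0\le\varphi\le\omega,\qquad \mathbb E_Q\varphi=\omega q_*,\qquad \mathbb E_Q\psi=0.$$

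For $Q'\in\mathcal Q$, define the payoff

$$\big\{\mathbb E_Q\log e-\mathbb E_{Q'}[e-1]\big\}+\big\{\mathbb E_{Q'}[\varphi Y]-\omega p\beta\big\}-\mathbb E_{Q'}\psi.$$

The three terms can be maximized separately, and each supremum is nonnegative.

- The first supremum is $\mathrm{KL}(Q_{XV}\|Q'_{XV})$. This is the Donsker–Varadhan formula over continuous functions (Dupuis and Ellis, 1997, Lemma 1.4.3), after optimizing the scale of $e$.
- The third is zero if $Q'_X=Q_X$ and infinite otherwise.
- When $Q'_X=Q_X$, Lemma 1(b) shows that the second is zero if $\Gamma_{Q'}(q_*)\le p\beta$ and infinite otherwise.

Thus $\min_{\mathcal Q}\sup_{\mathcal A}$ of the payoff is $I(Q)$. The payoff is continuous and affine on the compact convex set $\mathcal Q$ and concave on the convex set $\mathcal A$. Under these conditions the minimum and the supremum can be interchanged (Fan, 1953).

Fix $L'\in(L,I(Q))$. Some tuple has payoff at least $L'$ for all $Q'$, that is,

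$$\mathbb E_{Q'}[e+\psi]-\big\{\mathbb E_{Q'}[\varphi Y]-\omega p\beta\big\}\le\chi:=1+\mathbb E_Q\log e-L'. \tag{A.1}$$

At $Q'=Q^\perp$ the left side is positive, so $\chi>0$. Divide the tuple by $\chi$. Then (A.1) holds with right side one. Since $\log\chi\le\chi-1$, the new $e$ has $\mathbb E_Q\log e\ge L'$. If $\omega$ were zero, taking $Q'=Q$ would give $\mathbb E_Qe\le1$, which contradicts $L'>0$. Hence $\omega>0$.

Set $f=\varphi/\omega$, $r=e-1$, $\psi_1=\psi$ and $\psi_0=\psi+\omega(q_*-f)$. By (2.3), these form a certificate with $\mathbb E_Q\psi_y=0$. Now replace $e$ by $(1-\delta)e$ and add $\delta\min e/2$ to each $\psi_y$. For small $\delta>0$, all the inequalities in the lemma hold strictly. They are continuous in the finitely many values of the certificate, so these values can be made rational. □

*Proof of Theorem 1(ii).* We use the rule of Section 3.2.

*Step 1: the accounts stay positive.* Fix a strategy and drop its index. If $\underline W<n$, an account changes by at most $2K\underline W/n\le\underline W/2$. If $\underline W\ge n$, then

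$$\rho\le1/(\omega n),\qquad\text{and hence}\qquad\rho K\le\kappa/2. \tag{A.2}$$

Each updated account is then at least $\underline W(1+C_tr-\rho K)\ge\kappa\underline W/2$. In either case, an account grows by a factor of at most $1+2K$. After $t$ periods, $(1+\omega_k)W_{k,y}\le B2^{-k}$ for all $k\ge t$. All sums over $k$ therefore converge, with a deterministic bound for each $t$.

*Step 2: safety.* Condition on the past and on $Q_t$. By (3.3), the expected change in $W_{k,y}$ is at most $\rho\,\omega_ks_k$ times the gain $G_y$ of the classifier of strategy $k$. The factor $\rho\,\omega_ks_k$ is the probability that this classifier is used. Summing over $k$ and $t$ gives

$$0\le\mathbb E\sum_kW_{k,y}(T)\le B+\mathbb E\sum_{t\le T}(1-C_t)G_y(f_t,Q_t)\le B+T. \tag{A.3}$$

In particular, the rule is $B$-safe.

*Step 3: a potential.* Fix $Q$ and $0<L<I(Q)$, and take the certificate of Lemma 2. Choose $a\ge1$ with $\mathbb E_Q\log(1+r)-(\log2)/a>L$. For $w\in(0,\infty)^2$ with smaller coordinate $\underline w$, let

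$$\ell(w)=-a^{-1}\log(w_0^{-a}+w_1^{-a}),\qquad\text{so that}\qquad\log\underline w-(\log2)/a\le\ell(w)\le\log\underline w. \tag{A.4}$$

The numbers $\pi_y=\underline w\,\partial_y\ell(w)$ are nonnegative, and their sum lies in $[1/2,1]$. The second partial derivatives of $\ell$ are at most $(a+1)/\underline w^2$ in absolute value. Taylor's theorem gives, for $\|z\|_\infty\le1/2$,

$$|\ell(w+\underline wz)-\ell(w)-\pi\cdot z|\le8(a+1)\|z\|_\infty^2. \tag{A.5}$$

Consider the strategy that consists of this certificate and an integer $n$. Let $\ell_t$ be the potential of its accounts after period $t$, and let $\Delta=\ell_t-\ell_{t-1}$. In the next two paragraphs, expectations are under $Q$ and conditional on the past, and implied constants depend only on the certificate and on $a$.

Suppose first that $\underline W\ge n$. If $C_t=0$, apply (A.5) with $z_y=\rho\psi_y(X_t)$. Since $\mathbb E_Q\psi_y\ge0$, the conditional mean of $\Delta$ is at least $-O(\rho^2)$, and $|\Delta|=O(\rho)$. If $C_t=1$, Step 1 and (A.4) give $|\Delta|=O(1)$ and

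$$\Delta\ge\log(1+r-\rho K)-(\log2)/a.$$

Hence $\mathbb E\Delta\ge\rho\{\mathbb E_Q\log(1+r)-(\log2)/a-O(\rho)\}$. By (A.2), for $n$ large enough,

$$\mathbb E\Delta\ge L\rho\qquad\text{when }\underline W\ge n. \tag{A.6}$$

Suppose next that $\underline W<n$. Apply (A.5) with $z_y=(\rho\psi_y+C_tr)/n$. Since $\mathbb E_Qr\ge\mathbb E_Q\log(1+r)>L$, we have $\mathbb Ez_y\ge\rho L/n$. Also $\mathbb E\|z\|_\infty^2\le4K^2\rho/n^2$. For $n$ large enough, therefore, $\mathbb E\Delta\ge\rho L/(4n)$.

Fix an $n$ that is large enough for both cases. There are constants $c_1,c_2>0$ such that, in every period,

$$\mathbb E\Delta\ge c_1\rho,\qquad\mathbb E\Delta^2\le c_2\rho,\qquad|\Delta|\le c_2. \tag{A.7}$$

*Step 4: the caseload.* For a small enough $\lambda>0$, (A.7) and the inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ give $\mathbb Ee^{-\lambda\Delta}\le1-\lambda c_1\rho/2$. Let $\rho_t$ be the value of (3.5) in period $t$. Multiplying by $e^{-\lambda\ell_{t-1}}$ and summing over $t$ yields

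$$\sum_{t\ge1}\mathbb E_Q[\rho_te^{-\lambda\ell_{t-1}}]\le\frac{2e^{-\lambda\ell_0}}{\lambda c_1}.$$

When $\underline W<n$, we have $e^{-\lambda\ell_{t-1}}\ge n^{-\lambda}$. The expected total number of readings in such periods is therefore a finite number $n_0$. By (A.6), (A.7), (A.4), Jensen's inequality and (A.3),

$$L(\mathbb E_QN_T-n_0)\le\mathbb E_Q\ell_T-\ell_0\le\log(B+T)-\ell_0.$$

Letting $T\to\infty$ and then $L\uparrow I(Q)$ gives the upper bound in (3.2). Part (iii) gives the lower bound.

Finally, $|\Delta|\le c_2$ holds under every $Q_t$. If $Q_t=Q$ only from a fixed period on, the potential is bounded in that period, and Step 4 can be started there. □

### A.2 Proofs for Section 4

*Proof of Theorem 2.* Write $F(q,u)=A_1(u)+A_0(q-u)$, which is continuous and concave in $u$. The derivative $\vartheta_y=A_y'$ is the nonincreasing rearrangement of $H$ on $\{Y=y\}$, and $\mu=A_Q'$ is that of $M(X)$. Let $R$ be the rank of $M(X)$ from the top, with ties broken by an independent uniform variable. Then $R$ is uniform on $(0,1)$ and $M(X)=\mu(R)$ almost surely.

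*Part (i).* Let $f_q(X)=\mathbb P(R\le q\mid X)$. Take $Q'\in[Q]$, and under a shift that generates it put $a(S)=\mathbb E[f_q(X)\mid S]$. By (2.1),

$$\mathbb Ea=q,\qquad\mathbb E[aH]=\mathbb E_{Q'}[f_qD]=A_Q(q),\qquad\mathbb E[aY]=\mathbb E_{Q'}[f_qY]=:u.$$

Splitting $\mathbb E[aH]$ by class gives $A_Q(q)\le F(q,u)$. Thus the set in (4.1) is nonempty, and $\Gamma_{Q'}(q)\ge u\ge u_Q(q)$. Since $\Gamma_{Q'}$ is concave, $\Gamma_{Q'}\ge\bar u_Q$.

*Part (ii), Step 1: the majorant is feasible.* Write $\bar u=\bar u_Q$. Select the mass $q$ of cases with the highest $H$, breaking ties at random, and let $u^*(q)$ be the mass of sick patients selected. By the hypothesis, $u^*$ is concave. This selection maximizes $\mathbb E[aH]$ subject to $\mathbb Ea=q$, so $F(q,u^*(q))\ge A_Q(q)$. Hence $u_Q\le\bar u\le u^*$, and concavity of $F(q,\cdot)$ gives

$$F(q,\bar u(q))\ge A_Q(q)\qquad\text{for all }q. \tag{A.8}$$

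Moreover, $\bar u(0)=0$, $\bar u(1)=p$ and $pq\le\bar u(q)\le\min(q,p)$. Thus $\bar u$ is absolutely continuous, and $e=\bar u'$ is nonincreasing with values in $[0,1]$.

*Step 2: ironing.* Let $\mathcal O\subset(0,1)$ be the open set on which (A.8) is strict, and let $q_0\in\mathcal O$. Because $\bar u(q_0)\ge pq_0>(q_0-p_0)_+$, continuity gives a $\delta>0$ such that $\bar u(q)-\delta$ belongs to the set in (4.1) for all $q$ near $q_0$. Hence $u_Q\le\bar u-\delta$ near $q_0$. Replacing $\bar u$ by its chord on a short interval around $q_0$ gives another concave majorant. By minimality, $\bar u$ is affine near $q_0$. Therefore $e$ is constant on each component of $\mathcal O$.

*Step 3: the least favorable shift.* Let $R_1$ be uniform on $(0,1)$. Given $R_1=q$, set

$$(Y,H)=\begin{cases}(1,\ \vartheta_1(\bar u(q)))&\text{with probability }e(q),\\(0,\ \vartheta_0(q-\bar u(q)))&\text{with probability }1-e(q).\end{cases}$$

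By a change of variables, $(Y,H)$ has its true distribution, and $\mu^*(q)=\mathbb E[H\mid R_1=q]$ satisfies $\int_0^q\mu^*=F(q,\bar u(q))$. Consequently $\mu^*=\mu$ almost everywhere outside $\mathcal O$.

On a component of $\mathcal O$, the function $\mu^*$ is nonincreasing because $e$ is constant. Its integrals from the left endpoint dominate those of $\mu$, with equality over the whole component. This is the Hardy–Littlewood–Pólya criterion for the distribution of $\mu$ on the component to precede that of $\mu^*$ in the convex order. Distributions so ordered admit a martingale coupling (Strassen, 1965). There is therefore a pair $(R_1,R_2)$ of uniform variables on the component with $\mathbb E[\mu^*(R_1)\mid R_2]=\mu(R_2)$.

Draw $R_2$ from $R_1$ by these couplings, independently of $(Y,H)$ given $R_1$, and put $R_2=R_1$ outside $\mathcal O$. Then $R_2$ is uniform, and

$$\mathbb E[H\mid R_2]=\mu(R_2),\qquad\mathbb E[Y\mid R_2]=e(R_2).$$

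Finally, draw $X$ from its $Q$-distribution given $R=R_2$, independently of everything else given $R_2$. Then $X\sim Q_X$ and $\mathbb E[H\mid X]=M(X)$.

The conditional distribution of $X$ given $(Y,H)$ is a shift, because $(Y,H)$ is a function of $S$. It generates a distribution $Q^*\in[Q]$. For any $f$ with mean $q$,

$$\mathbb E_{Q^*}[fY]=\mathbb E[f(X)e(R_2)]\le\int_0^qe=\bar u(q).$$

Together with part (i), this gives $\Gamma_{Q^*}=\underline\Gamma_Q=\bar u$. □

*Proof of Corollary 1.* Let $a(S)=\mathbb E[f'(X)\mid S]$. The difference $a(S)-f(Z)$ is nonpositive when $m(Z)>c$ and nonnegative when $m(Z)<c$. Since the $k_y$ are nondecreasing,

$$\{a(S)-f(Z)\}\{H-\theta_0-(\theta_1-\theta_0)Y\}=\{a(S)-f(Z)\}\{k_Y(m(Z))-k_Y(c)\}\le0.$$

Taking expectations and using (2.1) gives (4.2). If $Q\in[P]$ and $f'=f$, the right side of (4.2) is zero and the referral rate is unchanged. Under the last hypothesis, thresholds on $m$ attain $\Gamma_P$. The reverse inequality $\underline\Gamma_P\le\Gamma_P$ holds because $P\in[P]$. □

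### A.3 Proofs for Section 5

*Proof of Theorem 3(i) and (iii).* Suppose that, for $v$ in a subset $\mathcal V_0$ of readings,

$$\mathbb P(V=v\mid S)=\zeta(S)\,w_v(Z),\qquad\zeta>0,\qquad\sum_{v\in\mathcal V_0}w_v=1.$$

Let $g(x,v)=\mathbb I(v\in\mathcal V_0)\|e_v-w(x)\|_2^2$, where $e_v$ is a coordinate vector. Under any shift, (2.1) gives

$$\mathbb Eg(X,V)-\mathbb Eg(Z,V)=\mathbb E\big[\zeta(S)\|w(X)-w(Z)\|_2^2\big].$$

If $Q\in[P]$, the left side is zero, so $w(X)=w(Z)$ almost surely. Every classifier that is a function of $w$ then has the same error rates under $Q$ as under $P$.

For part (i), take $\mathcal V_0=\mathcal V$, $\zeta=1$ and $w=h$. This shows that $\underline\Gamma_P$ is at least the stated curve. Conversely, draw $X$ from the distribution of $Z$ given $h(Z)$, independently of everything else given $h(Z)$. This shift generates a member of $[P]$ under which $\mathbb E[Y\mid X]=\mathbb E[Y\mid h(Z)]$, so the curve is attained.

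For part (iii), let $\mathcal V_0$ be the readings with exactly one referral. The probability given $S$ that only doctor $j$ refers is

$$e^{m_j(Z)+U}\Big/\prod_i\big(1+e^{m_i(Z)+U}\big).$$

This has the required form with $w_j=e^{m_j}/\sum_ie^{m_i}$. The vector $w$ determines the differences $m_j-m_1$, and hence $\eta$. □

*Proof of Theorem 3(ii).* Fix a shift that generates some $Q\in[P]$. Under $P$, given $Z=x$,

$$H=\bar h(x)+\xi\,b(x),$$

where $\bar h(x)=\mathbb E[H\mid Z=x]$, and $\xi$ equals $1-\eta(x)$ with probability $\eta(x)$ and $-\eta(x)$ otherwise. Call this the nominal distribution at $x$. We show that $H$ has the same distribution given $X=x$.

Two facts are available. First, for every set $\mathcal J$ of doctors,

$$\mathbb E\Big[\prod_{j\in\mathcal J}H_j\,\Big|\,X\Big]=\mathbb E_Q\Big[\prod_{j\in\mathcal J}D_j\,\Big|\,X\Big].$$

All conditional moments of $H$ that involve only distinct coordinates therefore have their nominal values. Second, $X$ has the distribution of $Z$, and the shift does not change the distribution of $H$. For any bounded function of $H$, the conditional mean minus its nominal value therefore averages to zero over $X$.

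*Step 1: second moments.* Let $\Sigma(x)$ be the covariance matrix of $H$ given $X=x$, and let $\Sigma_0=\eta(1-\eta)bb^\top$ be its nominal value. By the first fact, $\Delta=\Sigma-\Sigma_0$ is diagonal. By the second, $\mathbb E\operatorname{tr}\Delta(X)=0$.

By condition (a), the $|b_j(x)|$ are the side lengths of a closed, possibly degenerate, planar polygon. Hence there are unit vectors $o_j\in\mathbb R^2$ with $\sum_jb_j(x)o_j=0$. Their Gram matrix $\Omega$ is positive semidefinite, has unit diagonal and satisfies $\Omega b(x)=0$. Thus

$$\operatorname{tr}\Delta=\operatorname{tr}(\Omega\Delta)=\operatorname{tr}(\Omega\Sigma)\ge0.$$

The mean is zero, so equality holds for almost every $x$. Two positive semidefinite matrices whose product has zero trace have zero product. Hence $\Omega\Sigma=0$ and $\Omega\Delta=0$. The diagonal of $\Omega\Delta$ is that of $\Delta$, so $\Sigma=\Sigma_0$. Given $X=x$, therefore, $H=\bar h(x)+\xi b(x)$ for a scalar $\xi$ with the nominal mean and variance.

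*Step 2: third and fourth moments.* Take three distinct coordinates with $b_j(x)\ne0$. Their joint third central moment is nominal by the first fact, so $\mathbb E[\xi^3\mid X=x]$ is nominal.

Let $\wp_x(\xi)=(\xi+\eta(x))^2(\xi+\eta(x)-1)^2$, which vanishes under the nominal distribution. The sum $\sum_jH_j^4$ equals $\wp_x(\xi)\sum_jb_j(x)^4$ plus a polynomial of degree at most three in $\xi$. By the second fact,

$$\mathbb E\Big[\wp_X(\xi)\sum_jb_j(X)^4\Big]=0.$$

Hence $Y':=\xi+\eta(X)$ takes values in $\{0,1\}$ almost surely, and $\mathbb E[Y'\mid X]=\eta(X)$. It follows that $(X,Y',H)$ has the distribution of $(Z,Y,H)$. In particular, $\mathbb E[Y'\mid H]=\mathbb E[Y\mid H]$.

*Step 3: the labels.* By the Neyman–Pearson lemma, $\Gamma_P(q)$ is attained by $f=\phi\circ\eta$ for a nondecreasing function $\phi:\mathbb R\to[0,1]$. Condition (b) holds for $(X,Y',H)$, so

$$\{\phi(\eta(X))-\phi(\tau(H))\}(Y-Y')\ge0\qquad\text{almost surely}.$$

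Since $\mathbb E[\phi(\tau(H))(Y-Y')]=0$, we obtain $\mathbb E_Q[fY]\ge\mathbb E[f(X)Y']=\Gamma_P(q)$. The classifier $f$ has referral rate $q$ under $Q$, so $\Gamma_Q\ge\Gamma_P$ for every $Q\in[P]$. □
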